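# Full-Rank NPT States with Multiplicity-Free Symmetry Are Irreversible under PPT Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some full-rank states cost more entanglement to prepare than can be distilled from them, even under operations that completely preserve the positivity of the partial transpose (PPT operations). We ask whether full rank itself forces this loss for every state that is not PPT (NPT). We prove that it does, in all finite dimensions, for states invariant under a multiplicity-free group of local unitaries, and more generally for states in a commutative algebra whose partial transpose is again an algebra. The result covers all full-rank NPT Werner, Bell-diagonal, orthogonally invariant and rotationally invariant two-spin states, and all NPT Gibbs states of stabilizer Hamiltonians. In particular, the antisymmetric state is the only reversible entangled Werner state. Without any symmetry, we prove the same conclusion for full-rank NPT states whose Rains bound lies below an explicit function of the dimension and the least eigenvalue. In both cases there is an interval of rates at which distillation and dilution both have exponentially small fidelity. The proofs do not estimate the size of the gap, and the question remains open for general full-rank states.

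---

*Introduction.*— Pure entangled states can be converted into Bell pairs and back without asymptotic loss [1]. For mixed states, PPT operations [2] are a natural setting in which to look for the same behavior. They distill every NPT state [3], and they make the antisymmetric state reversible [4]. Wang and Duan nevertheless found an irreversible state of rank two [5]. Irreversibility was later shown to survive larger classes of operations [6] and to occur at the level of exponential strong converses [7].

Wang, Jing and Zhu [8] brought the rank of the state into this discussion. They asked for which states the *PPT-undistillable entanglement*
$$E_{U,\rm PPT}(\rho)=E_{C,\rm PPT}(\rho)-E_{D,\rm PPT}(\rho)$$
is positive. With their faithful bound on the cost, they showed numerically that it is positive for full-rank states close to the Wang–Duan example. The familiar reversible entangled states all have a kernel, which suggests a sharper question: *is every full-rank NPT state irreversible?*

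The strongest results known to us concern individual families. Lami [9] proved that the distillable entanglement is below the regularized Rains bound, and hence below the cost, for all full-rank entangled $3\times3$ Werner states. Barber and Pirandola [10] proved the same for mixed entangled isotropic states and for full-rank entangled Bell-diagonal states of two qubits. Both arguments rely on explicit computations within the family. Generic irreversibility is known under LOCC [11], but it does not imply irreversibility under the larger PPT class.

In this paper, we answer the question for all states with a multiplicity-free local symmetry, and for all sufficiently weakly entangled states. We evaluate neither rate. We assume that the two rates coincide and obtain a contradiction by analytic continuation.

Analytic families of operators were used to bound PPT distillation in Ref. [9], and were combined with positivity and harmonic measure in Ref. [10]. We apply these ideas to distillation and dilution simultaneously. The families we use are the extremal functions of complex interpolation [12], which are close relatives of Lempert's stationary discs [13].

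*Static irreversibility.*— We write $Z^\Gamma$ for the partial transpose, $D$ for the total dimension and $\Phi_M$ for the maximally entangled state of Schmidt rank $M$. Logarithms are natural. A channel $\Lambda$ is a PPT operation if $\Gamma\circ\Lambda\circ\Gamma$ is also a channel.

Distillation at rate $r$ converts $\rho^{\otimes n}$ into $\Phi_M$ with $M=\lceil e^{nr}\rceil$, and dilution is the reverse task. We call $\rho$ *strongly irreversible* if there are rates $r_1<r_2$ such that the optimal fidelities of PPT distillation at rate $r_1$ and of PPT dilution at rate $r_2$ both decay exponentially in $n$. This implies
$$E_{D,\rm PPT}(\rho)\le r_1<r_2\le E_{C,\rm PPT}(\rho).$$

Let $g\mapsto U_g\otimes V_g$ be a group of local unitaries, and let $\mathcal A$ be its commutant [14]. Then $\mathcal A^\Gamma$ is the commutant of $U_g\otimes\overline{V_g}$, so it is again a $*$-algebra. The symmetry is *multiplicity-free* if $\mathcal A$ is commutative. The algebra $\mathcal A^\Gamma$ need not be commutative.

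**Theorem 1 (Irreversibility of symmetric full-rank states).** *Let $\mathcal A$ be a commutative $*$-algebra of operators on a finite-dimensional bipartite system, containing the identity, such that $\mathcal A^\Gamma$ is a $*$-algebra. Then every full-rank NPT state in $\mathcal A$ is strongly irreversible. In particular, $E_{U,\rm PPT}(\rho)>0$ for every full-rank NPT state with a multiplicity-free local symmetry.*

*Sketch of proof.* Interpolate between the trace norm on the line $\operatorname{Re}z=0$ and the trace norm of the partial transpose on the line $\operatorname{Re}z=1$. Each full-rank state $x$ has an extremal function $F(z)$ with $F(0)=x$, and a dual extremal function $X(z)$. Full rank forces $X(0)=I$.

On the second line, extremality gives $(F^\Gamma)^\dagger=X^\Gamma F^\Gamma X^\Gamma$. This continues $F$ up to $\operatorname{Re}z=2$, much as crossing and unitarity continue a scattering matrix [15]. Since $I^\Gamma=I$, the continuation returns to its starting point: $F(2)=x$.

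Suppose that distillation and dilution have a common rate $R>0$. Positivity of the distillation test and positivity of the diluted state give opposite convexity inequalities along these functions. For a suitable $x$, they lead to
$$\operatorname{Tr}[x\ln|X(z)|]=R\operatorname{Re}z .$$
We then show that $X$ also continues, with $X(2)=I$. At $z=2$ the identity reads $0=2R$. The full proof is in Sections I–IV of the Supplemental Material.

Part of this argument needs no commutativity. It applies when the Rains bound $E_{\rm Rains}(\rho)=\min\{D(\rho\|\sigma):\sigma\ge0,\ \|\sigma^\Gamma\|_1\le1\}$ is small.

**Theorem 2 (Irreversibility without symmetry).** *Let $\rho$ be an NPT state with least eigenvalue $\lambda>0$. If*
$$E_{\rm Rains}(\rho)\le\frac{\lambda^3}{128\,D},$$
*then $\rho$ is strongly irreversible.*

Thus every full-rank PPT state has a neighborhood containing no reversible NPT state. This holds whatever the kernel of its partial transpose. The proof is in Section V.

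The conclusion of both theorems is stable. If $\rho'\le(1+\epsilon)\rho$, then both fidelities for $\rho'$ exceed those for $\rho$ by a factor of at most $(1+\epsilon)^n$. Hence each of our states has an open neighborhood of strongly irreversible states, which need have no symmetry.

*Dynamical irreversibility.*— A Weyl channel on a $d$-level system applies one of the $d^2$ generalized Pauli operators at random.

**Proposition 3.** *Let $\mathcal N$ be a Weyl channel whose $d^2$ probabilities are all positive and whose Choi state $J_{\mathcal N}$ is NPT. Its quantum capacity with free PPT operations is strictly smaller than its entanglement cost with free PPT operations.*

Indeed, teleportation through $J_{\mathcal N}$ simulates $\mathcal N$, so the capacity is at most $E_{D,\rm PPT}(J_{\mathcal N})$ [16]. A simulation of the channel prepares its Choi state, so the cost is at least $E_{C,\rm PPT}(J_{\mathcal N})$, as in Ref. [8]. The Choi state is Bell-diagonal and has full rank, so Theorem 1 applies.

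*Examples.*— First, consider Werner states, for which $\mathcal A$ is spanned by the identity and the swap. Every entangled Werner state is NPT, and all except the antisymmetric state have full rank. Together with Ref. [4], Theorem 1 gives a classification in every dimension: *a Werner state is reversible under PPT operations if and only if it is separable or antisymmetric.*

Second, the symmetry is multiplicity-free for isotropic states, $O\otimes O$-invariant states, Bell-diagonal states of any dimension, and rotationally invariant states of two arbitrary spins. The hypothesis on $\mathcal A$ is also preserved by tensor products. Therefore no NPT tensor product of full-rank states from these families is reversible.

Third, let $H$ be a real linear combination of commuting Pauli strings on finitely many qubits, such as a toric-code or cluster Hamiltonian. Let $\mathcal A$ be the algebra generated by these strings. A partial transpose changes each string at most by a sign, so $\mathcal A^\Gamma=\mathcal A$. At every positive temperature and across every bipartition, the Gibbs state of $H$ is therefore either PPT or strongly irreversible.

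*Concluding remarks.*— Under a multiplicity-free symmetry, a reversible NPT state must have a kernel. We expect the same without symmetry, but have proved it only in the range of Theorem 2. Commutativity is essential to our proof of Theorem 1, where it makes the two convexity inequalities meet. It would also be useful to make the gap quantitative, and to classify the reversible states that do have a kernel.

**References**

[1] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).
[2] E. M. Rains, IEEE Trans. Inf. Theory **47**, 2921 (2001).
[3] T. Eggeling, K. G. H. Vollbrecht, R. F. Werner, and M. M. Wolf, Phys. Rev. Lett. **87**, 257902 (2001).
[4] K. Audenaert, M. B. Plenio, and J. Eisert, Phys. Rev. Lett. **90**, 027901 (2003).
[5] X. Wang and R. Duan, Phys. Rev. Lett. **119**, 180506 (2017).
[6] L. Lami and B. Regula, Nat. Phys. **19**, 184 (2023).
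[7] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß, and N. Wyderka, arXiv:2607.27195.
[8] X. Wang, M. Jing, and C. Zhu, Phys. Rev. Lett. **134**, 190202 (2025), arXiv:2311.10649.
[9] L. Lami, *On PPT entanglement distillation*, arXiv:2610.12454.
[10] M. Barber and S. Pirandola, *When does a noisy Bell pair attain the Rains bound?*, arXiv:2611.33317.
[11] *Characterizing entanglement reversibility in arbitrary finite dimensions*, arXiv:2612.37059.
[12] R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, Proc. Sympos. Pure Math. **35**, Part 2, 269 (1979); Adv. Math. **43**, 203 (1982).
[13] L. Lempert, Bull. Soc. Math. France **109**, 427 (1981).
[14] K. G. H. Vollbrecht and R. F. Werner, Phys. Rev. A **64**, 062307 (2001).
[15] A. B. Zamolodchikov and Al. B. Zamolodchikov, Ann. Phys. **120**, 253 (1979).
[16] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).
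[17] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981).
[18] T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory **46**, 2428 (2000).

---

# Supplemental Material

Section I fixes notation and recalls the analytic tools. Section II constructs the extremal functions and continues them. Section III derives consequences of reversibility that hold without commutativity. Sections IV and V prove Theorems 1 and 2.

## I. Notations and preliminaries

Let $\mathcal A\ni I$ be a $*$-algebra such that $\mathcal A^\Gamma$ is a $*$-algebra. It is commutative in Section IV and is the full matrix algebra in Section V. All single-copy operators are taken in $\mathcal A$.

We use the pairing $\operatorname{Tr}XF=\operatorname{Tr}X^\Gamma F^\Gamma$. By polar decomposition in $\mathcal A$ and in $\mathcal A^\Gamma$, the norms $\|X\|_\infty$ and $\|X^\Gamma\|_\infty$ on $\mathcal A$ have duals $\|F\|_1$ and $\|F^\Gamma\|_1$.

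We will need the equality case of Hölder's inequality. If $\|X\|_\infty\le1$, $\|F\|_1\le1$ and $\operatorname{Tr}XF=1$, then
$$\|F\|_1=1,\qquad XF=|F|,\qquad XFX=F^\dagger. \tag{S1}$$
If $F$ is invertible, then $X$ is the unitary $|F|F^{-1}$.

Let $S=\{0<\operatorname{Re}z<1\}$ and $S_b=S\setminus[b,1)$ for $0<b\le1$, so that $S_1=S$. The two sides of the slit count as different parts of the boundary. Boundary values are nontangential and are understood almost everywhere.

We use three standard facts about bounded analytic functions [17].

- The function $\ln|f|$ is at most the harmonic extension of its boundary values.
- The boundary values on a segment determine $f$.
- Two such functions on opposite sides of a segment continue each other if their boundary values agree there.

Suppose that $\partial S_b$ carries a measurable family of uniformly equivalent norms $\|\cdot\|_\zeta$ on $\mathcal A$, with duals $\|\cdot\|_\zeta^*$. A bounded analytic function $X:S_b\to\mathcal A$ is *admissible* if $\|X(\zeta)\|_\zeta\le1$ on the boundary. A bounded analytic function $F$ is *co-admissible* if $\|F(\zeta)\|^*_\zeta\le1$ there. Both classes are convex and are compact under locally uniform convergence. We use the finite-dimensional duality theorem of complex interpolation.

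**Duality theorem [12].** *For each $z\in S_b$, the values at $z$ of the admissible functions and of the co-admissible functions form the closed unit balls of two mutually dual norms.*

The *standard data* on $S$ are $\|X\|_\infty$ on the left edge and $\|X^\Gamma\|_\infty$ on the right edge. The resulting norms depend only on $\theta=\operatorname{Re}z$, and we denote them by $\|X\|_{[\theta]}$ and $\|F\|^*_{[\theta]}$. They are invariant under the adjoint and continuous in $\theta\in[0,1]$. They also satisfy $\|X\|_{[\theta]}\le D^\theta\|X\|_\infty$.

**Lemma S1.** *Let $g_n$ be subharmonic on $S_b$, with $\sup g_n\le o(1)$. Suppose that $\liminf_n g_n(\theta)\ge-C\theta^2$ for all small $\theta>0$. Let $L\not\ni0$ be a nondegenerate closed segment, lying in $S_b$ or in a part of the left edge across which the $g_n$ extend subharmonically. Then there is no $c>0$ such that $g_n\le-c$ on $L$ for all large $n$.*

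**Proof.** Otherwise $g_n\le-c\,\omega+o(1)$, where $\omega$ is the harmonic measure of $L$ in $S_b\setminus L$. Near $0$, the function $\omega$ is positive and harmonic in the half-disc and vanishes on the imaginary axis. Hopf's lemma gives $\omega(\theta)\ge c'\theta$ with $c'>0$. This contradicts the lower bound. ∎

## II. Properties of extremal pairs

We first construct extremal functions at the boundary point $z=0$.

**Lemma S2 (Extremal pairs).** *Suppose that the boundary norms on $S_b$ equal $\|\cdot\|_\infty$ on an interval of the left edge around $0$. Let $F_0$ be invertible with $\|F_0\|_1=1$, and put $U=|F_0|F_0^{-1}$.*

1. *There are an admissible $X$ and a co-admissible $F$, both analytic in a disc around $0$, such that*
$$X(0)=U,\qquad F(0)=F_0,\qquad \operatorname{Tr}XF\equiv1 .$$
*Near $0$, $X$ is unitary on the imaginary axis. The radius of the disc and the bounds on it depend on $F_0$ only through an upper bound on $\|F_0^{-1}\|_\infty$.*

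2. *If $Z$ is admissible and analytic near $0$, with $Z(0)=U$, then*
$$\operatorname{Re}\operatorname{Tr}F_0Z'(0)\le\operatorname{Tr}F_0X'(0),$$
*with equality only if $Z=X$.*

3. *The function $X$ is unique and depends continuously on $F_0$, uniformly near $0$.*

4. *If $F_0>0$ and $\|Z^\dagger\|_{\bar\zeta}=\|Z\|_\zeta$ for all $Z$ and $\zeta$, then $X(\bar z)=X(z)^\dagger$. The function $F$ can be chosen with the same symmetry.*

**Proof.** (1) For small $\theta>0$, the duality theorem gives an admissible $X_\theta$ and a co-admissible $F_\theta$ with
$$F_\theta(\theta)=c_\theta F_0,\qquad c_\theta>0,\qquad \operatorname{Tr}X_\theta(\theta)F_\theta(\theta)=1 .$$
By the maximum principle, $\operatorname{Tr}X_\theta F_\theta\equiv1$.

As $\theta\to0$, harmonic measure concentrates on the interval around $0$. Hence $\|X_\theta(\theta)\|_\infty\le1+o(1)$ and $c_\theta\le1+o(1)$. It follows that $c_\theta\to1$, and then (S1) gives $X_\theta(\theta)\to U$.

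By (S1), the product $G_\theta=X_\theta F_\theta$ has Hermitian boundary values near $0$. Schwarz reflection extends it to a fixed disc, with a uniform bound. Since $G_\theta(\theta)\to|F_0|>0$, Cauchy's estimates show that $G_\theta^{-1}$ is uniformly bounded on a smaller fixed disc.

On the right half of that disc, $X_\theta^{-1}=F_\theta G_\theta^{-1}$ is uniformly bounded. On its imaginary diameter, $X_\theta$ is unitary by (S1). We can therefore extend both functions by
$$X_\theta(-\bar z)=(X_\theta(z)^\dagger)^{-1},\qquad F_\theta=X_\theta^{-1}G_\theta .$$
A subsequential limit as $\theta\to0$ has all the stated properties.

(2) Unitarity on the imaginary axis makes $X'(0)U^{-1}$ Hermitian, so $\operatorname{Tr}F_0X'(0)$ is real. The function $f=\operatorname{Tr}ZF$ satisfies $|f|\le1$ on $S_b$ and $f(0)=1$. Differentiating $\operatorname{Tr}XF\equiv1$ gives
$$f'(0)=\operatorname{Tr}F_0Z'(0)-\operatorname{Tr}F_0X'(0).$$
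By Hopf's lemma, either $\operatorname{Re}f'(0)<0$ or $f\equiv1$. In the second case, (S1) gives $Z(it)=X(it)$ for small $t$, so $Z=X$.

(3) Apply (2) in both directions to two extremal pairs to obtain uniqueness. By the uniform bounds in (1), any limit of extremal pairs is an extremal pair. This gives continuity.

(4) The functions $X(\bar z)^\dagger$ and $F(\bar z)^\dagger$ form another extremal pair. Use uniqueness for $X$, and average the two choices of $F$. ∎

For the standard data, write $X_{F_0}$ for the unique function in Lemma S2, and set
$$V(F_0)=\operatorname{Tr}F_0X_{F_0}'(0).$$
The function $V$ is continuous. For a full-rank state $x$ we have $X_x(0)=I$.

**Definition.** A *partner* of a full-rank state $x$ is a function $F$, analytic on some $S_b$ and near $0$, such that
$$F(0)=x,\qquad F(\bar z)=F(z)^\dagger,\qquad \|F(z)\|^*_{[\operatorname{Re}z]}\le1\ \text{ on }S_b,\qquad \operatorname{Tr}X_xF\equiv1 .$$

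Lemma S2 supplies a partner with $b=1$. Partners need not be unique, and Section IV will select a particular one.

**Lemma S3 (Return at $z=2$).** *Every partner $F$ of $x$ continues from the upper half of $S$ to*
$$\Omega=\{0<\operatorname{Re}z<2,\ \operatorname{Im}z>0\},$$
*and $F(z)\to x$ as $z\to2$. If $b=1$, it continues to the whole strip $0<\operatorname{Re}z<2$, with $\|F\|_2\le D$.*

**Proof.** Put $X=X_x$. On the right edge, (S1) applied to the partial transposes gives $(F^\Gamma)^\dagger=X^\Gamma F^\Gamma X^\Gamma$. Hence the formula
$$F(z)^\Gamma=\big[X^\Gamma F^\Gamma X^\Gamma(2-\bar z)\big]^\dagger,\qquad 1<\operatorname{Re}z<2,$$
defines the continuation. As $z\to2$, its right side tends to $x^\Gamma$, because $X(0)^\Gamma=I$.

Partial transposition preserves the Hilbert–Schmidt norm. For $b=1$, the maximum principle therefore gives $\|F\|_2\le1$ and $\|X\|_2\le\sqrt D$ on $S$. The stated bound follows from the formula. ∎

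## III. Consequences of reversibility

From now on, let $\rho\in\mathcal A$ be a full-rank NPT state that is *not* strongly irreversible. Let $R$ be the infimum of the rates at which the distillation fidelity decays exponentially. Since NPT states are distillable by PPT operations [3], we have $R\ge E_{D,\rm PPT}(\rho)>0$.

A PPT distillation map $\Lambda$ gives a test $W=\Lambda^\dagger(\Phi_M)$ with $0\le W\le I$ and $\|W^\Gamma\|_\infty\le1/M$ [2]. In particular, $\operatorname{Tr}W\sigma^{\otimes n}\le1/M$ for every $\sigma$ in the Rains set. The exponential strong converse to Stein's lemma [18] gives $R\le E_{\rm Rains}(\rho)$. A PPT dilution map gives a state $\omega$ with $\|\omega^\Gamma\|_1\le M$.

The distillation fidelity does not decay exponentially at any rate below $R$. By assumption, the dilution fidelity does not decay exponentially at any rate above $R$. A diagonal argument gives tests $W_n$ and states $\omega_n$, each for infinitely many $n$, with
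$$\operatorname{Tr}W_n\rho^{\otimes n}\ge e^{-o(n)},\qquad \|W_n^\Gamma\|_\infty\le e^{-nR+o(n)},$$
$$\mathrm{Fid}(\omega_n,\rho^{\otimes n})\ge e^{-o(n)},\qquad \|\omega_n^\Gamma\|_1\le e^{nR+o(n)} .$$
The two sets of indices need not agree, since we never compare the sequences at the same $n$. Define
$$u_n(F)=\tfrac1n\ln|\operatorname{Tr}W_nF^{\otimes n}|,\qquad v_n(X)=\tfrac1n\ln|\operatorname{Tr}\omega_nX^{\otimes n}| .$$

These functions are subharmonic along analytic families. Hölder's inequality on the two edges and the three-lines theorem give
$$u_n(F)\le\ln\|F\|^*_{[\theta]}-\theta R+o(1),\qquad v_n(X)\le\ln\|X\|_{[\theta]}+\theta R+o(1), \tag{S2}$$
uniformly in $F$, $X$ and $\theta\in[0,1]$.

On positive definite operators, both functions are monotone, and both increase by $\ln c$ when the argument is multiplied by $c>0$. They are therefore locally equi-Lipschitz. Also $u_n(\rho)\to0$ and $v_n(I)=0$. Passing to subsequences, we obtain locally uniform limits $u$ and $v$ on positive definite operators. They satisfy $u(F)\le\ln\operatorname{Tr}F$ and $v(I)=0$.

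For $F>0$ and Hermitian $A$, the function
$$s\mapsto u(F^{1/2}e^{sA}F^{1/2})\quad\text{is convex}, \tag{S3}$$
because it is a limit of rescaled logarithms of Laplace transforms of positive measures.

Call a full-rank state $x\in\mathcal A$ *tight* if
$$u(x)=0\qquad\text{and}\qquad v(X)\ge\operatorname{Tr}x\ln X\ \text{ for all }X>0 .$$
The set $\mathcal T$ of tight states is relatively closed among the full-rank states, so it is locally compact.

The set $\mathcal T$ contains $\rho$. To check the second condition, fix $X>0$ and $\epsilon>0$. Let $\Pi_n$ be the spectral projection of $X^{\otimes n}$ onto eigenvalues at least $e^{n(\operatorname{Tr}\rho\ln X-\epsilon)}$. Its complement has exponentially small probability in $\rho^{\otimes n}$. Monotonicity of the fidelity gives $\operatorname{Tr}\omega_n\Pi_n\ge e^{-o(n)}$, so $v(X)\ge\operatorname{Tr}\rho\ln X-\epsilon$.

**Lemma S4.** *Let $x\in\mathcal T$, let $X=X_x$, and let $F$ be a partner of $x$ on $S_b$.*

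1. *We have $V(x)=R$. The functions $u_n(F(z))+R\operatorname{Re}z$ satisfy the hypotheses of Lemma S1.*
2. *If $0<\theta<1$ and $X(\theta)>0$, then $v(X(\theta))=R\theta$.*
3. *If $0<\theta<b$ and $F(\theta)>0$, then, with $X$ and $F$ evaluated at $\theta$,*
$$u(F^{1/2}e^AF^{1/2})\ge-R\theta+\operatorname{Tr}[F^{1/2}XF^{1/2}A] \tag{S4}$$
*for all Hermitian $A$.*

**Proof.** For small $\theta$, write $F(\theta)=x^{1/2}e^Bx^{1/2}$ with $B=O(\theta)$. By (S3) and $u(x)=0$,
$$u(F(\theta))\ge-\ln\operatorname{Tr}xe^{-B}=\operatorname{Tr}F(\theta)-1+O(\theta^2)=-V(x)\theta+O(\theta^2).$$
Tightness also gives
$$v(X(\theta))\ge\operatorname{Tr}x\ln X(\theta)=V(x)\theta+O(\theta^2).$$
By (S2), the two left sides are at most $-R\theta$ and $R\theta$, respectively. Hence $V(x)=R$.

Consequently, both $u_n(F(z))+R\operatorname{Re}z$ and $v_n(X(z))-R\operatorname{Re}z$ satisfy the hypotheses of Lemma S1. Apply that lemma to short real segments and use locally uniform convergence. This proves (2), and shows that $u(F(\theta))=-R\theta$ whenever $F(\theta)>0$.

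We next show that $X(\theta)$ is the only norming functional of $F(\theta)$ for $\|\cdot\|^*_{[\theta]}$. Any such functional is the value $Z(\theta)$ of a function admissible for the standard data. The maximum principle gives $\operatorname{Tr}ZF\equiv1$ on $S_b$. Then (S1) on the left edge near $0$ gives $Z=X$.

The norm is therefore differentiable at $F(\theta)$. By (S2), the convex function (S3) is at most
$$-R\theta+s\operatorname{Tr}[F^{1/2}XF^{1/2}A]+o(|s|),$$
with equality at $s=0$. This identifies its derivative at $0$. Its tangent line, evaluated at $s=1$, gives (S4). ∎

## IV. Irreversibility of symmetric states

In this section $\mathcal A$ is commutative, with $m$ minimal projections. We write $Z_1,\dots,Z_m$ for the corresponding eigenvalues of $Z\in\mathcal A$. The polynomials defining $u_n$ and $v_n$ have nonnegative coefficients in these variables, so
$$u_n(F)\le u_n(|F|),\qquad v_n(X)\le v_n(|X|). \tag{S5}$$

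For Hermitian $\xi$, put $w(\xi)=v(e^\xi)$. This function is convex and monotone, and satisfies $w(\xi+cI)=w(\xi)+c$. Its subdifferentials $\partial w(\xi)$ therefore consist of states. A full-rank state $x$ is tight exactly when $u(x)=0$ and $x\in\partial w(0)$.

Near $z=0$ we write $h_x=\ln X_x$, with $h_x(0)=0$. The next lemma selects a partner that is compatible with the diluted states.

**Lemma S5 (Choice of a partner).** *Every $x\in\mathcal T$ has a partner $F$ such that $x_z:=X_x(z)F(z)$ belongs to $\mathcal T$ for all small $z=\theta>0$ and all small $z=it$. Moreover,*
$$\operatorname{Tr}[x_z\,h_x(z)]=Rz\quad\text{near }z=0. \tag{S6}$$

**Proof.** Write $X=X_x$ and $h=h_x$. Fix $b<1$ so small that $X$ is analytic, with $\|X-I\|_\infty<1$, on $|z|\le b$.

*Step 1: new boundary data.* Let $0<a<b$. Call a boundary point of $S_a$ *special* if it lies on either side of $[a,b]$, or if it equals $it$ with $a\le|t|\le b$. By Lemma S4(2), special points satisfy $w(\operatorname{Re}h(\zeta))=R\operatorname{Re}\zeta$. At these points, put $K_\zeta=\partial w(\operatorname{Re}h(\zeta))$ and
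$$\|Z\|_\zeta=\max\Big\{\tfrac12\|Z\|_{[\operatorname{Re}\zeta]},\ \max_{y\in K_\zeta}\operatorname{Tr}y\,|ZX(\zeta)^{-1}|\Big\}.$$
At all other boundary points use $\|Z\|_{[\operatorname{Re}\zeta]}$. These norms are measurable and uniformly equivalent. They have the symmetry in Lemma S2(4), and $X$ is admissible for them.

At a special point, the norming functionals of $X(\zeta)$ are exactly the operators $yX(\zeta)^{-1}$ with $y\in K_\zeta$. They satisfy
$$\|yX(\zeta)^{-1}\|^*_{[\operatorname{Re}\zeta]}\le1. \tag{S7}$$
On the left edge this is immediate. At $\zeta=\theta$, the subgradient inequality and (S2) give
$$\operatorname{Tr}y\big[\ln(X(\theta)+sZ)-h(\theta)\big]\le\ln\big(1+s\|Z\|_{[\theta]}\big)$$
for Hermitian $Z$ and small $s>0$. Differentiation proves (S7) on Hermitian $Z$. This suffices because the norm is invariant under the adjoint.

*Step 2: $X$ remains extremal.* Let $(\tilde X,\tilde F)$ be a symmetric extremal pair at $x$ for the new data. Put $X_\epsilon=(1-\epsilon)X+\epsilon\tilde X$. At a special point,
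$$\ln|X_\epsilon|=\operatorname{Re}h+\epsilon\big(\operatorname{Re}(\tilde XX^{-1})-I\big)+O(\epsilon^2).$$
Admissibility of $\tilde X$ shows that the directional derivative of $w$ in this direction is nonpositive. Define
$$e_\epsilon(\zeta)=\big[w(\ln|X_\epsilon(\zeta)|)-R\operatorname{Re}\zeta\big]_+$$
at special points, and $e_\epsilon=0$ elsewhere. Then $e_\epsilon/\epsilon$ is uniformly bounded and tends pointwise to zero.

Let $E_\epsilon$ be the harmonic extension of $e_\epsilon$ to $S_a$. It vanishes on $i(-a,a)$. Dominated convergence and reflection show that its normal derivative at $0$ is $o(\epsilon)$.

Use (S5) at the special points and (S2) at the others. Subharmonicity and tightness then give
$$\operatorname{Tr}x\ln X_\epsilon(\theta)\le v(X_\epsilon(\theta))\le R\theta+E_\epsilon(\theta)$$
for small $\theta>0$. Differentiating at $\theta=0$, we obtain
$$(1-\epsilon)R+\epsilon\operatorname{Tr}x\tilde X'(0)\le R+o(\epsilon).$$
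Thus $\operatorname{Tr}x\tilde X'(0)\le R=\operatorname{Tr}xX'(0)$. Lemma S2(2) for the new data forces $\tilde X=X$.

*Step 3: the partner.* We now have $\operatorname{Tr}X\tilde F\equiv1$, so $X\tilde F(\zeta)\in K_\zeta$ at almost every special point. By (S7), the bound $\|\tilde F(\zeta)\|^*_{[\operatorname{Re}\zeta]}\le1$ holds on the whole boundary. Pairing with functions admissible for the standard data extends it to the interior.

The boundary values of $\tilde F$ on $(a,b)$ are Hermitian, so by symmetry they agree on the two sides. Hence $\tilde F$ is analytic on $S_b$. Reflection in the imaginary axis extends $X\tilde F$ to $|z|<b$, with a bound independent of $a$.

Let $a\to0$ along a subsequence. Since the graph of $\partial w$ is closed, the limit is a partner $F$ with
$$x_\theta\in\partial w(h(\theta))\quad(0<\theta<b),\qquad x_{it}\in\partial w(0)\quad(|t|<b).$$

*Step 4: the two convexity inequalities.* Let $\theta>0$ be small. The subgradient inequality for $w$ gives
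$$0=w(0)\ge R\theta-\operatorname{Tr}x_\theta h(\theta).$$
Inequality (S4) with $A=h(\theta)$ gives
$$0\ge u(x_\theta)\ge-R\theta+\operatorname{Tr}x_\theta h(\theta).$$
Equality must hold throughout. This proves (S6) by analyticity. It also gives $u(x_\theta)=0$ and $x_\theta\in\partial w(0)$, so $x_\theta\in\mathcal T$.

Finally, $|F(it)|=x_{it}$. If $u(x_{it})<0$ for some small $t$, then (S5) makes $u_n\circ F$ uniformly negative on a segment around $it$. This contradicts Lemmas S4(1) and S1. Hence $x_{it}\in\mathcal T$. ∎

We next show that certain phases can be attached to a tight state without increasing $V$.

**Lemma S6 (Phases).** *Let $y\in\mathcal T$, and let $\xi$ be Hermitian with $w(\xi)=\operatorname{Tr}y\xi$. Then $V(ye^{-i\tau\xi})\le R$ for all real $\tau$.*

**Proof.** For unitary $U$, write
$$X_{yU^{-1}}(s)=Ue^{sH_U}+O(s^2).$$
By Lemma S2, the remainder is uniform in $U$, and $H_U$ is Hermitian and continuous in $U$. Also $V(yU^{-1})=\operatorname{Tr}yH_U$.

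Fix $\tau$ and $\delta>0$, and put $U_0=e^{i\tau\xi}$ and $H=H_{U_0}$. For $U$ near $U_0$ and small $s\ge0$,
$$\|Ue^{sH}\|_{[s]}\le1+D^s\big(s\|H-H_U\|_\infty+O(s^2)\big)\le e^{s\delta}.$$
Therefore (S2) gives
$$v_n(Ue^{sH})\le s(R+\delta)+o(1). \tag{S8}$$

Choose a bounded analytic function $k$ on $S$ as follows. Its real part vanishes on the right edge. On the left edge, its real part is a nonzero, smooth, nonnegative bump supported very near $i\tau$. Normalize $k$ so that $k(1/2)>0$. For small $\epsilon>0$, put
$$Z(z)=\exp(z\xi+\epsilon k(z)H).$$

On the right edge, $|Z|=e^\xi$. On the left edge, $Z$ is unitary outside the bump, and (S8) applies inside it. By (S5) and subharmonicity,
$$v_n(Z(z))\le w(\xi)\operatorname{Re}z+\epsilon(R+\delta)\operatorname{Re}k(z)+o(1).$$
At $z=1/2$, tightness bounds the limit of the left side from below by
$$\tfrac12\operatorname{Tr}y\xi+\epsilon k(1/2)\operatorname{Tr}yH .$$
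Thus $\operatorname{Tr}yH\le R+\delta$, and $\delta$ is arbitrary. ∎

These phases allow us to replace the moving weight $x_z$ in (S6) by the constant weight $x$.

**Lemma S7 (Constant weights).** *There is a nonempty relatively open set $\mathcal O\subset\mathcal T$ such that every $x\in\mathcal O$ satisfies*
$$\operatorname{Tr}[x\,h_x(z)]=Rz\quad\text{near }z=0. \tag{S9}$$
*For the partner in Lemma S5, we also have $x_{it}\in\mathcal O$ and $X_{x_{it}}=X_x$ for all small $t>0$.*

**Proof.** For $x\in\mathcal T$, define the lattice of integer relations and the associated torus by
$$L_x=\Big\{k\in\mathbb Z^m:\sum_jk_j(h_x)_j\equiv0\Big\},$$
$$\mathbb T_x=\Big\{U\text{ unitary}:\prod_jU_j^{k_j}=1\text{ for all }k\in L_x\Big\}.$$
Clearly $X_x(is)\in\mathbb T_x$ for small real $s$.

By analyticity, for all but countably many small $\theta>0$, the integer relations of $h_x(\theta)$ are exactly $L_x$. For these $\theta$, Kronecker's theorem shows that $\{e^{i\tau h_x(\theta)}:\tau\in\mathbb R\}$ is dense in $\mathbb T_x$. Apply Lemma S6 with $y=x_\theta$ and $\xi=h_x(\theta)$, and let $\theta\to0$. Continuity of $V$ gives
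$$V(xU^{-1})\le R\qquad(x\in\mathcal T,\ U\in\mathbb T_x).$$

We now make the torus independent of $x$. For each $k$, the set $\{x\in\mathcal T:k\in L_x\}$ is relatively closed, by Lemma S2(3). By Baire's theorem, the points outside the relative boundaries of all these sets are dense in $\mathcal T$. Among these points, choose $x_*$ for which $L_{x_*}$ has maximal rank.

The lattice $L_{x_*}$ is finitely generated. Hence $L_x\supset L_{x_*}$ on a relatively open neighborhood $\mathcal O$ of $x_*$. Each $L_x$ is the intersection of $\mathbb Z^m$ with a linear subspace, so maximality gives $L_x=L_{x_*}$ on a dense subset of $\mathcal O$. Put $\mathbb T=\mathbb T_{x_*}$. By continuity,
$$\mathbb T_x\subset\mathbb T\quad\text{and}\quad V(xU^{-1})\le R\qquad(x\in\mathcal O,\ U\in\mathbb T). \tag{S10}$$

Fix $x\in\mathcal O$. For small $t>0$ we have $x_{it}\in\mathcal O$. For $0\le s\le t$, the translate $X_x(\cdot+is)$ is admissible, and its value at $0$ lies in $\mathbb T$. Lemma S2(2) and (S10) give
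$$\operatorname{Tr}[x_{it}h_x'(is)]\le V\big(x_{it}X_x(is)^{-1}\big)\le R .$$
On the other hand, (S6) at $z=it$ says that
$$\int_0^t\operatorname{Tr}[x_{it}h_x'(is)]\,ds=Rt .$$
The integrand therefore equals $R$ on all of $[0,t]$.

By analyticity, $\operatorname{Tr}x_{it}h_x(z)=Rz$. Letting $t\to0$ proves (S9). At $s=0$ we have $\operatorname{Tr}x_{it}X_x'(0)=R=V(x_{it})$, so Lemma S2(2) gives $X_{x_{it}}=X_x$. ∎

**Proof of Theorem 1.** Fix $x\in\mathcal O$ and put $X=X_x$. Let $\mathcal V$ be the complex span of $\{y\in\mathcal O:X_y=X\}$. Choose a basis $y_1,\dots,y_r$ of $\mathcal V$ from this set, with partners $F_1,\dots,F_r$ as in Lemma S5.

By Lemma S7, $X(it)F_\ell(it)\in\mathcal V$ for small $t>0$. By analyticity, $Z=X(z)$ therefore solves the following linear system for $z$ near $0$:
$$ZF_\ell(z)\in\mathcal V,\qquad\operatorname{Tr}ZF_\ell(z)=1\qquad(1\le\ell\le r). \tag{S11}$$

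At $z=0$, this system has the unique solution $Z=I$. To see this, suppose that $Z$ solves the homogeneous system. Then $Z\mathcal V\subset\mathcal V$, and $\operatorname{Tr}Zy=0$ for all $y\in\mathcal V$. Since $\mathcal V$ is closed under the adjoint, it contains $Z^\dagger x=(Zx)^\dagger$. Hence $\operatorname{Tr}ZZ^\dagger x=0$, which forces $Z=0$.

Select $m$ scalar equations of (S11) whose determinant is nonzero at $z=0$. By Lemma S3 their coefficients continue to $\Omega$, so Cramer's rule continues $X$ meromorphically to $\Omega$. As $z\to2$, the coefficients return to their values at $z=0$. Consequently,
$$X(z)\to I\qquad\text{as }z\to2 .$$

The function $\operatorname{Tr}[x\ln|X(z)|]-R\operatorname{Re}z$ is harmonic on $\Omega$ minus a discrete set, which is a connected domain. By (S9) it vanishes near $0$, so it vanishes identically. Letting $z\to2$ gives $R=0$, contradicting $R>0$. ∎

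## V. Irreversibility without symmetry

**Proof of Theorem 2.** Let $\mathcal A$ be the full matrix algebra, and suppose that $\rho$ is not strongly irreversible. By Section III,
$$0<R\le\frac{\lambda^3}{128D}.$$
Let $(X,F)$ be a symmetric extremal pair at $\rho$ for the standard data.

*Step 1: $F(\theta)$ stays close to $\rho$.* The variable $\eta=\tan(\pi z/2)$ maps $S$ onto the right half-plane. In this variable, $f=\operatorname{Tr}F$ satisfies $|f|\le1$. Since $V(\rho)=R$, it has the expansion $f=1-\frac2\pi R\eta+O(\eta^2)$. Poisson's formula for $1-\operatorname{Re}f$ gives
$$\int_{\mathbb R}\frac{1-\operatorname{Re}f(is)}{s^2}\,ds=2R .$$

If $G=U|G|$ with $U$ unitary and $\|G\|_1=1$, then
$$\Big\|\frac{G-G^\dagger}{2i}\Big\|_2^2\le\big\|G-|G|\big\|_2^2\le\big\|(U-I)|G|^{1/2}\big\|_2^2=2-2\operatorname{Re}\operatorname{Tr}G .$$
Apply this to $F$ on the left edge and to $F^\Gamma$ on the right edge. Writing $B(s)$ for the value of $(F-F^\dagger)/2i$ at $\eta=is$, we obtain
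$$\int_{\mathbb R}\frac{\|B(s)\|_2^2}{s^2}\,ds\le4R .$$

For $\eta>0$, the Schwarz integral formula reads
$$F-\rho=\frac1\pi\int_{\mathbb R}\frac{B(s)}s\,\frac{\eta}{\eta-is}\,ds .$$
The Cauchy–Schwarz inequality gives, in the original variable,
$$\|F(\theta)-\rho\|_2\le2\sqrt{\frac R\pi\tan\frac{\pi\theta}2}\le\sqrt{\frac R{1-\theta}} .$$
This is at most $\lambda/4$ for $\theta\le1-\lambda/(8D)$.

By Lemma S3 and Cauchy's estimate, $\|F'\|_2\le2D$ on $[1/2,1]$. The remaining interval therefore changes $F$ by at most $\lambda/4$. Hence $F(\theta)\ge(\lambda/2)I$ for all $0<\theta<1$.

*Step 2: $X(\theta)$ stays close to $I$.* Evaluate $X$ and $F$ at $\theta$, and put
$$\Delta=F^{1/2}(X-I)F^{1/2},\qquad A=\sqrt R\,\operatorname{sgn}\Delta .$$
We have $e^A\le I+A+RI$ and $\operatorname{Tr}F\le1$. Thus (S4) gives
$$\operatorname{Tr}(F+\Delta)A-R\le\ln\operatorname{Tr}Fe^A\le\operatorname{Tr}FA+R .$$
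It follows that $\|\Delta\|_1\le2\sqrt R$, and so
$$\|X(\theta)-I\|_2\le\frac{4\sqrt R}{\lambda}<\frac12 .$$
In particular, $X(\theta)>0$, and Lemma S4(2) gives $v(X(\theta))=R\theta$.

*Step 3: the contradiction.* Let $Y$ be a limit point of $X(\theta)$ as $\theta\to1$. Then
$$Y>0,\qquad v(Y)=R,\qquad\|Y^\Gamma\|_\infty\le1,\qquad\|Y^\Gamma-I\|_2\le\tfrac12 .$$
The operator $K=I-Y^\Gamma$ therefore satisfies $0\le K\le I/2$.

Put $Z(\zeta)=I-\zeta K^\Gamma$. On the disc $|\zeta-2|\le2$ we have $\|Z(\zeta)^\Gamma\|_\infty\le1$, so $v_n(Z(\zeta))\le R+o(1)$ there. Since $v(Z(0))=0$, there is a short real segment inside the disc, near $0$, on which $v_n(Z(\zeta))\le R/2$ for all large $n$.

This segment has positive harmonic measure as seen from $\zeta=1$. Subharmonicity gives $v(Y)=v(Z(1))<R$, a contradiction. ∎
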